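\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\DeclareMathOperator{\SG}{SG}
\DeclareMathOperator{\mex}{mex}
\newcommand{\imark}{i\textsc{-Mark}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Self-similarity in some $i$\textsc{-Mark} games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix integers $t,d\ge2$ with $d\equiv1\pmod t$. In the game $\imark([1,t-1],\{d\})$, a move either takes between $1$ and $t-1$ tokens from a pile, or replaces a pile of $kd>0$ tokens by one of $k$ tokens. Friman and Nivasch (2021) gave a formula for its Sprague--Grundy function.

We give a simpler proof of their theorem. Instead of verifying the formula region by region, we show by an induction with two cases that, for $n\ge t\ge3$, the position $d(n+1)$ imitates the position $n$. The formula is then read off. The argument also settles $t=2$, where the original statement is false on one infinite sequence of positions and we supply the correct values.
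\end{abstract}

\section{Introduction}

Sopena's game $\imark(S,D)$~\cite{sopena} depends on a set $S$ of positive integers and a set $D$ of integers that are at least $2$. Its positions are the nonnegative integers. From $n>0$ one may move to $n-s$ if $s\in S$ and $s\le n$, or to $n/d$ if $d\in D$ and $d\mid n$. Two players alternate, and a player who cannot move loses. This note concerns the case $S=[1,t-1]$, $D=\{d\}$, with $t,d\ge2$ and $d\equiv1\pmod t$.

\subsection{Related games}

The name comes from \textsc{Mark}~\cite{bb}, in which division is always allowed and the quotient is rounded down. That game and its generalizations were studied by Fraenkel~\cite{fraenkel} and Guo~\cite{guo}. For certain games in which the quotient is rounded up, Kupin~\cite{kupin} found recurrences relating the Sprague--Grundy values at different scales.

\subsection{Background on the Sprague--Grundy function}

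The \emph{options} of a position are the positions reachable from it in one move. For a finite set $X$, let $\mex X$ be the least nonnegative integer outside $X$. The \emph{Sprague--Grundy value}~\cite{grundy,sprague} of $n$, or just its \emph{value}, is
\[
\SG(n)=\mex\{\SG(n'): n'\text{ is an option of }n\}.
\]
These values determine optimal play, both in a single game and in sums of games. We will need nothing beyond the definition.

\subsection{Earlier results on \texorpdfstring{$i$}{i}-Mark}

Sopena~\cite{sopena} located the zeros of $\SG$ in $\imark([1,t-1],\{d\})$ for $d\not\equiv1\pmod t$, and asked about the remaining case. Friman and Nivasch~\cite[Theorem~1]{fn} answered with a description of the entire function: two sequences $\alpha_m,\beta_m$ of positions with value $t$ cut the other positions into blocks, each of period $t$.

Their proof, the only previous one we know of, checks this description against the mex rule. It treats in turn the initial block, the positions $\alpha_m$ and $\beta_m$, three ranges just after these positions, and the other non-multiples of $d$. For the other multiples of $d$, a second induction locates the division option within an earlier block, and the last multiple in each block is handled separately.

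Nivasch and Rubinstein~\cite{nr} later gave polynomial-time algorithms for the games $\imark(\{1\},\{d_1,d_2\})$, by running the mex rule from guessed initial values.

\subsection{Our contribution}

We reprove the theorem of Friman and Nivasch by comparing the game with itself. To each position we attach a \emph{forecast}, a permutation that records how the values would continue if there were no more divisions. We show that $n$ and $d(n+1)$ have the same forecast for all $n\ge t$. The reason is that the division option of $d(n+1)$ is $n+1$, whose value cannot equal that of $n$. Table~\ref{tab} shows the resulting self-similarity.

The induction does not refer to the blocks. It never has to find the block containing a position or its option, to separate the ends of a block from its interior, or to compute $\alpha_m$ and $\beta_m$ modulo $t$.

We take from~\cite{fn} the formula itself, the recurrence $x\mapsto d(x+1)$ satisfied by $\alpha_m$ and $\beta_m$, and the observation that $d$ steps along a pattern of period $t$ amount to one step. Forecasts are akin to the guess sequences of~\cite{nr}, except that they start from the true values and omit the divisions.

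The proof also brings out an error in the statement of~\cite[Theorem~1]{fn} (we refer to the arXiv version), which asserts $\SG(\alpha_m)=t$ for all $t\ge2$. For $t=2$ and $d=3$, the positions $0,\ldots,12$ have values
\[
0,1,0,2,0,1,2,0,1,0,1,0,1,
\]
so $\alpha_1=12$ has value $1$. Theorem~\ref{thm} below is their statement with the one correction needed: $\SG(\alpha_m)=1$ when $t=2$ and $m\ge1$.

\begin{table}[ht]
\centering
\begin{tabular}{c|cccccccc}
$k$ & 1&2&3&4&5&6&7&8\\\hline
$\SG(4k-3)$ & 1&1&0&0&1&1&0&2\\
$\SG(4k-2)$ & 2&0&2&1&2&0&2&1\\
$\SG(4k-1)$ & 0&2&1&2&0&2&1&0\\
$\SG(4k)$   & 3&1&3&\textbf{0}&\textbf{3}&\textbf{1}&\textbf{0}&\textbf{2}
\end{tabular}
\caption{\label{tab}The values for $t=3$, $d=4$. The bold entries repeat $\SG(3),\ldots,\SG(7)$.}
\end{table}

\section{Analysis of \texorpdfstring{$i$-Mark$([1,t-1],\{d\})$}{i-Mark([1,t-1],\{d\})} by forecasts}

\begin{theorem}\label{thm}
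Consider $\imark([1,t-1],\{d\})$ with $t,d\ge2$ and $d\equiv1\pmod t$. Put $\beta_{-1}=-1$, and for $m\ge0$ put
\[
\alpha_m=d+\cdots+d^{m+1},\qquad \beta_m=d+\cdots+d^m+td^{m+1}.
\]
The following hold for every $m\ge0$, where an exponent on a list denotes repetition.
\begin{itemize}
\item $\SG(\alpha_m)=\SG(\beta_m)=t$, except that $\SG(\alpha_m)=1$ if $t=2$ and $m\ge1$.
\item The values on $A_m=[\beta_{m-1}+1,\alpha_m-1]$ are
\[
(0,1,\ldots,t-1)^{z_m},0,\qquad z_m=(\alpha_m-\beta_{m-1}-2)/t.
\]
\item The values on $B_m=[\alpha_m+1,\beta_m-1]$ are
\[
(1,\ldots,t-2,0,t-1)^{z'_m},1,\ldots,t-2,\qquad z'_m=(\beta_m-\alpha_m-t+1)/t.
\]
\end{itemize}
\end{theorem}

The list $1,\ldots,t-2$ is empty when $t=2$. Note also that $d>t$.

Imagine that division is forbidden at all positions from $n$ on. Then each of $n,n+1,\ldots$ has at most $t-1$ options, and so receives a value below $t$. Any $t$ consecutive ones receive distinct values, since every two are joined by a move. Hence these values repeat one permutation of $0,\ldots,t-1$ forever. We call this permutation the \emph{forecast} $F_n$.

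Call $n$ \emph{regular} if its true value $\SG(n)$ is the first entry of $F_n$, and \emph{blocked} otherwise. That entry is the mex over the subtraction options of $n$, so \emph{$n$ is blocked exactly when it has a division option whose value is the first entry of $F_n$.}

We give names to four permutations:
\begin{align*}
P&=(1,\ldots,t-1,0), & P'&=(1,\ldots,t-2,0,t-1),\\
Q&=(0,t-1,1,\ldots,t-2), & Q'&=(0,1,\ldots,t-1).
\end{align*}
To \emph{rotate} a permutation is to move its first entry to the end.

\begin{lemma}\label{lem}
Forecasts obey the following rules.
\begin{itemize}
\item[(a)] If $n$ is regular, then $F_{n+1}$ is $F_n$ rotated once.
\item[(b)] $F_{(k+1)d}=F_{kd+1}$ for every $k\ge0$.
\item[(c)] If $n$ is blocked, then $\SG(n)=t$. If moreover $F_n$ is $P$ or $Q$, then $F_{n+1}$ is $P'$ or $Q'$, respectively.
\end{itemize}
\end{lemma}

\begin{proof}
Forbidding division at a regular position does not change its value, which gives~(a). The $d-1$ positions strictly between $kd$ and $(k+1)d$ are regular and $t\mid d-1$, which gives~(b).

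For (c), let $F_n=(x_1,\ldots,x_t)$. As $d>t$, the $t$ positions before $n$ are regular. So $F_{n-t}=F_n$, and their values are $x_1,\ldots,x_t$. Thus $n$ reaches the values $x_2,\ldots,x_t$ by subtraction and $x_1$ by division, and $\SG(n)=t$. Writing $F_{n+1}=(y_1,\ldots,y_t)$, we have for $1\le i<t$
\begin{equation}\label{eq:next}
y_i=\mex\{x_{i+2},\ldots,x_t,\,t,\,y_1,\ldots,y_{i-1}\}
=\min\bigl(\{x_1,\ldots,x_{i+1}\}\setminus\{y_1,\ldots,y_{i-1}\}\bigr).
\end{equation}
This yields $1,\ldots,t-2,0$ from $P$, and $0,1,\ldots,t-2$ from $Q$. In both cases $t-1$ is left for $y_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
We first follow the forecasts along the multiples $d,2d,\ldots,td$, using Lemma~\ref{lem}. We have $F_0=Q'$, so $\SG(k)=k\bmod t$ for $k<d$, and $F_d=F_1=P$. Since $\SG(1)=1$, the position $d$ is blocked, and $F_{2d}=P'$. For $k=2,\ldots,t-1$ in turn, $F_{kd}$ begins with $k-1\ne\SG(k)$, so $kd$ is regular and $F_{(k+1)d}$ is $F_{kd}$ rotated once. Hence $F_{td}=Q$. Since $\SG(t)=0$, the position $td$ is blocked, and $F_{(t+1)d}=Q'=F_t$.

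Write $n^*=d(n+1)$, and suppose for now that $t\ge3$. We claim that for every $n\ge t$,
\begin{equation}\label{eq:main}
F_{n^*}=F_n,\qquad\text{and}\qquad n^*\text{ is blocked if and only if }n\text{ is blocked}.
\end{equation}
We have just seen that $F_{t^*}=F_t$. Assume inductively that $F_{n^*}=F_n$ and that \eqref{eq:main} holds on $[t,n-1]$. Let $x$ be the first entry of $F_n$. The division option of $n^*$ is $n+1$, so $n^*$ is blocked if and only if $\SG(n+1)=x$.
\begin{itemize}
\item Suppose $n$ is regular. Then $x=\SG(n)\ne\SG(n+1)$, so $n^*$ is regular.
\item Suppose $n$ is blocked. Then $n$ is $d$, or $td$, or $k^*$ with $t\le k<n$. In the last case $k$ is blocked and $F_k=F_n$, so by descent $F_n$ is $P$ or $Q$. As $d\nmid n+1$, the position $n+1$ is regular, and its value is the first entry of $P'$ or $Q'$, respectively. But $P,P'$ both begin with $1$, and $Q,Q'$ both begin with $0$. Hence $\SG(n+1)=x$, and $n^*$ is blocked.
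\end{itemize}
In either case Lemma~\ref{lem} applies the same rule at $n^*$ as at $n$, so $F_{n^*+1}=F_{n+1}$. By part~(b) this says $F_{(n+1)^*}=F_{n+1}$, and the induction is complete.

The increasing map $n\mapsto n^*$ generates $\alpha_0,\alpha_1,\ldots$ from $d$ and $\beta_0,\beta_1,\ldots$ from $td$; the two sequences interleave because $d<td<d^*$. By \eqref{eq:main} these are exactly the blocked positions, and $F_{\alpha_m}=P$, $F_{\beta_m}=Q$. By Lemma~\ref{lem} they have value $t$, and the values cycle through $Q'$ on each $A_m$ and through $P'$ on each $B_m$. Finally, $P$ is $Q'$ rotated once and $Q$ is $P'$ rotated $t-2$ times, so $|A_m|\equiv1$ and $|B_m|\equiv t-2\pmod t$. This gives the stated endings and exponents.

For $t=2$ just one step changes: $P=(1,0)$ and $P'=(0,1)$ begin differently, so $d^*$ is regular although $d$ is blocked. However, $P'$ is now $P$ rotated once, so $F_{d^*+1}=F_{d+1}$ still holds. The induction therefore continues, and every later blocked position has forecast $Q$. Each $\alpha_m$ with $m\ge1$ is now regular with forecast $P$. It thus has value $1$ and is still followed by the forecast $P'$, so all other conclusions stand.
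\end{proof}

\section{Discussion}

In terms of values, the proof shows that the games of Theorem~\ref{thm} satisfy
\[
\SG(d(n+1))=\SG(n)\qquad\text{for all }n\ge t,
\]
with the single exception $t=2$, $n=d$.

Rule~\eqref{eq:next} is one pass of bubble sort: the forecast is scanned from left to right, and neighbors that are out of order are swapped. This accounts for the shape of the answer. The pass at $\alpha_m$ exchanges $0$ and $t-1$, and the pass at $\beta_m$ restores the natural order. The rule uses only $d>t$, so it may also help in studying the almost periodicity that Sopena~\cite{sopena} observed experimentally for $d\not\equiv1\pmod t$.

\begin{thebibliography}{9}

\bibitem{bb}
E.~Berlekamp and J.~P. Buhler.
Puzzles column.
\emph{Emissary (MSRI Gazette)}, page~6, Fall 2009.

\bibitem{fraenkel}
A.~S. Fraenkel.
Aperiodic subtraction games.
\emph{Electronic Journal of Combinatorics}, 18(2), 2011.

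\bibitem{fn}
O.~Friman and G.~Nivasch.
Some $i$-Mark games.
\emph{Theoretical Computer Science}, 885:116--124, 2021. arXiv:2007.00721.

\bibitem{grundy}
P.~M. Grundy.
Mathematics and games.
\emph{Eureka}, 2:6--8, 1939.

\bibitem{guo}
A.~Guo.
Winning strategies for aperiodic subtraction games.
\emph{Theoretical Computer Science}, 421:70--73, 2012.

\bibitem{kupin}
E.~Kupin.
Subtraction division games.
arXiv:1201.0171.

\bibitem{nr}
G.~Nivasch and O.~Rubinstein.
A convergence technique for the game $i$-Mark.
arXiv:2503.23196, 2025.

\bibitem{sopena}
\'E.~Sopena.
$i$-Mark: A new subtraction division game.
\emph{Theoretical Computer Science}, 627:90--101, 2016.

\bibitem{sprague}
R.~P. Sprague.
\"Uber mathematische Kampfspiele.
\emph{T\^ohoku Mathematical Journal}, 41:438--444, 1935.

\end{thebibliography}

\end{document}
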